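# Lower Bounds on Anticipatory Plans for the Probabilistic STEINER TREE Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic Steiner Tree problem, the non-terminal vertices of a complete weighted graph fail independently, and decisions taken in advance must be modified into a tree on the surviving vertices. On metric graphs, a modification strategy that reads only an anticipatory tree and the set of survivors achieves a constant ratio. We prove that for general weights no plan of near-linear size can play this role. If the strategy reads only a precomputed plan and the set of survivors, then approximating the expected optimum within a factor $\alpha$ on $n$ vertices requires a plan of $n^{1+c/\alpha^2}$ bits. Here $c>0$ is an absolute constant and $1\le\alpha\le c(\log n)^{1/4}$. This holds with two terminals, presence probability $1/2$, polynomially bounded weights and unlimited computation in both stages. The same bound holds for the number of edges of a subgraph reserved in advance. For the Steiner Forest problem we prove the bound $n^{1+c/\alpha}$ for $\alpha\le c\log n/\log\log n$, which is optimal up to the value of $c$.

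**Keywords:** *Steiner Tree, Steiner Forest, A Priori Optimization, Sparsification, Lower Bound*

## 1 Introduction

Let $G(V,E)$ be a complete graph on $n$ vertices with positive edge weights, and let $T\subseteq V$ be a set of terminals. In the model of Paschos, Telelis and Zissimopoulos [14], each non-terminal vertex survives to a second stage independently, with a known probability. Some decisions are taken beforehand. Once the set $V'$ of survivors is known, a *modification strategy* turns these decisions into a tree of $G[V']$ that connects $T$. The expected weight of this tree is compared with the expected optimum.

The depth-first-search strategy of [14] never looks at a weight. It reads only $V'$ and a first-stage tree, and on metric graphs it at most doubles the weight of that tree. For general weights, the strategy given in [14] reads the graph again and solves a new Steiner Tree instance, and further study of this case is left open there. We ask how much must be retained from the first stage if the graph is not to be read again. There are two natural measures:

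- **Reserve networks:** a subgraph is chosen a priori, and the second-stage solution may use only its edges. We count the edges.
- **Plans:** an arbitrary string is computed a priori, and the solution is a function of this string and of $V'$. It may use any surviving edges. We count the bits.

Plans are the more general notion, and they include the depth-first-search strategy.

There is reason to hope that near-linear size suffices for some constant ratio. It suffices for spanning trees and for matchings of random subgraphs [12, 5]. Moreover, the obvious obstructions are weak. Suppose that two terminals are attached to random vertices on opposite sides of a complete bipartite graph with unit weights. All edges are equally likely to be needed, yet routing through a few hubs loses only a factor of about 3. High girth, which gives the lower bounds for spanners, does not by itself remove this difficulty. The strategy need not repair the optimum path edge by edge, and may take an unrelated route that happens to be present.

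We show that near-linear size nevertheless gives no constant ratio, even for two terminals. After reducing the question to one about random networks (Section 2), we split a complete bipartite graph so that short detours almost never replace an edge (Section 3). This graph is the core of a recursive construction (Section 4), in which every level adds a constant to the ratio. We deduce that ratio $\alpha$ requires size $n^{1+\Omega(1/\alpha^2)}$, for $\alpha$ up to a small multiple of $(\log n)^{1/4}$ (Section 5). For Steiner forests, a simpler construction gives $n^{1+\Omega(1/\alpha)}$, for $\alpha$ up to a small multiple of $\log n/\log\log n$ (Section 6). This is tight up to the constant in the exponent (Section 7). The bounds are unconditional. They do not apply to strategies that read additional weights in the second stage.

**Related Work** Goemans and Vondrák [12] proved that, for constant presence probability, $O(n\log n)$ edges contain the minimum spanning tree of a random subgraph with high probability. Vondrák [16], with Steiner Tree as a motivating application, constructed subgraphs that preserve all distances of a random subgraph within a factor $\alpha$. For fixed integer $\alpha\ge3$ and fixed probability they have $n^{1+2/\alpha}$ edges, up to logarithmic factors. Size $n^{1+\Omega(1/\alpha)}$ is necessary if all distances must be preserved, even for arbitrary data structures (see [15]). That argument does not apply to the expected cost of connecting one fixed terminal set, where a single tree suffices if nothing fails. We know of no earlier superlinear lower bound for that objective that covers all constant ratios, with constant presence probability and polynomially bounded weights.

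Several neighbouring problems have near-linear solutions. Subgraphs of bounded degree preserve the expected maximum matching within $1-\varepsilon$ under independent edge failures [5, 4]. Without failures, linear-size spanners achieve constant stretch for all but a fixed small fraction of the pairs [9]. Under $f$ adversarial edge faults, $O(fn)$ edges preserve single-source distances within a factor $2f+1$ [6]. Cygan et al. [10] study Steiner problems in doubling metrics in a two-stage model where, as here, the second stage receives a data structure but not the graph.

The closest lower bounds are those of Bodwin, Grandoni, Parter and Vassilevska Williams [7] for a single pair under adversarial faults. They concern exact distances and additive error. We borrow their arrangement, in which faults select an entrance and an exit of a dense core. Our use of high-dimensional concentration to cut up a complete graph is in the spirit of Alon, Moitra and Sudakov [2].

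## 2 Definitions and Preliminaries

Logarithms are to base 2. An instance consists of a complete weighted graph $G$, presence probabilities $\pi$, and either a terminal set (Steiner Tree) or a list of terminal pairs (Steiner Forest). With two terminals the problems coincide. We write $E^*_\pi(G)$ for the expected optimum on $G[V']$. An instance on $n$ vertices is *standard* if its weights are integers in $[1,n^3]$, its terminals are always present, and every other vertex is present with probability $1/2$.

Consider a family of instances that differ only in their weights. A *$b$-bit scheme* assigns to each instance $G$ a plan $Z(G)\in\{0,1\}^b$, and has a modification strategy $\mathtt M$ for which $\mathtt M(Z(G),V')$ is always feasible in $G[V']$. Both maps are arbitrary and may depend on the family. The *ratio* of the scheme is
$$\max_G\ \mathbb E\big[w(\mathtt M(Z(G),V'))\big]\big/E^*_\pi(G).$$
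The ratio of a reserve network $Q\subseteq G$ is the expected optimum on $Q[V']$ divided by $E^*_\pi(G)$, where infeasibility has infinite cost.

Our constructions use an auxiliary model. A *network* is an undirected graph with nonnegative integer edge lengths and disjoint pairs of *poles* $(s_i,t_i)$. It has two kinds of edges:

- *Cables* are always present.
- *Links* are present independently, each with a probability in $\{1,\frac12,\frac14,\dots\}$. Links of probability less than 1 have length 0. Two edges may be parallel only if both are such links.

A network has *order $m$* if it has at most $m$ vertices and links in total, all lengths are at most $m$, and all probabilities are at least $1/m$. Cables do not count towards the order. For a set $H$ of cables, $\mathrm{dist}_H$ is the distance using the present links and the cables of $H$. We omit $H$ when all cables are allowed.

For a positive integer $A\le m$, the network is *$(A,B)$-hard* if there is a positive integer $\ell\le m$ such that:

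**(H1)** $\sum_i\mathbb E\big[\min\{\mathrm{dist}(s_i,t_i),A\ell\}\big]\le2\ell$.

**(H2)** For every set $H$ of at most $B$ cables, with probability at least $1/8$ some pair has $\mathrm{dist}_H(s_i,t_i)\ge A\ell$.

**Lemma 1** *Suppose that a network of order $m$ is $(A,B)$-hard, and let $n\ge9m\log m$. There is a family of standard instances on $n$ vertices, with one terminal pair per pair of poles, on which every scheme of ratio less than $A/320$ uses more than $B/12$ bits. On some instance of the family, every reserve network of ratio less than $A/320$ has $\Omega(B/\log n)$ edges.*

**Proof.** Replace every network vertex $v$ by a *cloud* made of two halves $v^0,v^1$, each with $\lceil3\log m\rceil$ vertices. Add one terminal for each pole. Orient the cables arbitrarily. For a vector $\xi$ with one bit per cable, list the following edges:

- all pairs inside a cloud, and all pairs between a terminal and the cloud of its pole, with length 0;
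- for a link of probability 1, all pairs between its two clouds, with the length of the link;
- for a link of probability $2^{-r}<1$, a path on $r$ new vertices, with its first vertex joined to all of one cloud and its last vertex to all of the other, all with length 0;
- for a cable $e=(u,v)$, all pairs between $u^{\xi_e}$ and the cloud of $v$, with the length of $e$.

At most $9m\log m$ vertices have been used; add further vertices to reach $n$. In the instance $G_\xi$, a listed edge of length $x$ has weight $1+nx$. Every other pair has weight $\Lambda=nA\ell$. All weights are at most $n^3$, and we give the non-terminals probability $1/2$. We identify the presence of a link with the presence of all its new vertices.

We first bound the optimum. With probability at most $2/m^2$ some half of a cloud is entirely absent. We then join the terminal pairs directly, at cost at most $m\Lambda$. Otherwise every present path of the network lifts to a listed path of the same length. Serve each pair by such a path, or directly if its distance exceeds $A\ell$, and keep a spanning forest. A forest has fewer than $n$ edges, so (H1) gives
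$$E^*_\pi(G_\xi)\le\frac{2\Lambda}{m}+n+2n\ell\le5n\ell.\tag{1}$$

Now take a scheme with $b\le B/12$. Choose $\xi$ uniformly and let $Z=Z(G_\xi)$. Let $H(Z)$ be the set of cables $e$ for which some value of $\xi_e$ has probability greater than $3/4$ given $Z$. Such a bit has conditional entropy less than $5/6$. Conditioning on $Z$ lowers the entropy of $\xi$ by at most $b$, so subadditivity gives $\mathbb E|H(Z)|\le6b$. Hence $|H(Z)|\le B$ with probability at least $1/2$. Since $V'$ is independent of $\xi$, (H2) shows that with probability at least $1/16$ some pair has $\mathrm{dist}_{H(Z)}(s_i,t_i)\ge A\ell$.

Fix such $Z$ and $V'$. They determine the output, and so its path between the terminals of that pair. If the path uses an edge that is unlisted for every $\xi$, it has weight at least $\Lambda$. If it uses an edge between the clouds of a cable outside $H(Z)$, that edge has weight $\Lambda$ with conditional probability at least $1/4$. In the remaining case it projects to a walk on present links and cables of $H(Z)$, so its weight is at least $\min\{\Lambda,nA\ell\}=\Lambda$.

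The expected weight of the output, averaged over $\xi$, is therefore at least $\Lambda/64$. By (1), the ratio is at least $A/320$.

Finally, a reserve network can be stored together with its weights in $O(\log n)$ bits per edge, and a strategy can return the optimum inside it. This gives the second assertion. □

We will use Hoeffding's inequality [13]: a sum of $d$ independent $0/1$ variables exceeds its mean by $\varepsilon d$ or more with probability at most $e^{-2\varepsilon^2d}$, and the same holds for the lower tail.

## 3 Splitting a Complete Bipartite Graph

A *splitting* over a set of $N$ labels is a bipartite graph with labelled vertices such that, for each pair of labels $(x,y)$, exactly one edge has left label $x$ and right label $y$. It thus arises from $K_{N,N}$ by splitting vertices. Given $C$, we call $(x,y)$ *spoiled* if a simple path with at least 3 and at most $C$ edges leads from a left vertex labelled $x$ to a right vertex labelled $y$.

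A graph of large average degree has many more paths of three edges than it has edges. We show that all its short paths can nevertheless be confined to a small fraction of the label pairs.

**Proposition 1** *Let $C\ge4$ and $\kappa\ge3$ be integers, and put $D=2^\kappa$, $d=300C\kappa$ and $N=2^d$. There is a splitting over $N$ labels with at most $N^2/D$ vertices and at most $N^2/D$ spoiled pairs.*

**Proof.** The labels are the vectors of $\mathbb F_2^d$, and $|a|$ denotes Hamming weight. Put $\Delta=D^2$, so that
$$e^{-d/162}\le\Delta^{-(C+1)}.\tag{2}$$
Let $\nu$ be the distribution of a pair $(a,b)$ whose coordinates are independently $(0,0)$, $(1,0)$ or $(0,1)$, with probabilities $\frac12,\frac14,\frac14$. Let $\mu$ be its common marginal, and let $c_a=\lceil N\mu(a)/\Delta\rceil$.

We first build a random bipartite graph $F_0$. Each side has $c_a$ vertices of *type* $a$, for every vector $a$. Independently for each vector $\delta$, partition the support of $\delta$ uniformly into two parts, writing $\delta=a+b$. Insert one edge, between a uniformly chosen left vertex of type $a$ and a uniformly chosen right vertex of type $b$. A given left vertex of type $a$ and right vertex of type $b$ are then adjacent with probability $N\nu(a,b)/(c_ac_b)$.

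On each side, the types with $|a|\le d/3$ account for at most $N/\Delta+Ne^{-d/18}$ vertices. The expected number of edges incident to the other types on that side is at most $Ne^{-d/72}$. By (2), the expected number of non-isolated vertices of $F_0$ is at most $6N/\Delta$.

Next we count simple paths that start on the left and have types $a_0,\dots,a_r$. Distinct edges come from distinct vectors $\delta$, whose choices are independent. The expected number of these paths is thus at most
$$\prod_{i=0}^rc_{a_i}\prod_{i=1}^r\frac{N\nu(a_{i-1},a_i)}{c_{a_{i-1}}c_{a_i}}\ \le\ N\Delta^{r-1}\cdot\frac{\prod_{i=1}^r\nu(a_{i-1},a_i)}{\prod_{i=1}^{r-1}\mu(a_i)}.\tag{3}$$
The last fraction is the probability of $a_0,\dots,a_r$ under a stationary Markov chain with independent coordinates. A coordinate moves from 1 to 0 with certainty, and from 0 to 1 with probability $1/3$. The second eigenvalue of this two-state chain is $-1/3$, so a coordinate differs at times 0 and $r$ with probability
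$$\tfrac38\big(1-(-\tfrac13)^r\big).$$
This equals $1/2$ for $r=1$, but is at most $7/18$ for every odd $r\ge3$.

Call $\delta$ *bad* if $\delta=a_0+a_r$ for some simple path of odd length $r$ with $3\le r\le C$. At most $Ne^{-d/162}$ vectors have weight at most $4d/9$. For each such $r$, (3) and Hoeffding's inequality bound the expected number of paths with $|a_0+a_r|>4d/9$ by $N\Delta^{r-1}e^{-d/162}$. So the expected number of bad vectors is at most $N\Delta^Ce^{-d/162}\le N/\Delta$.

Since $7N/\Delta\le N/D$, some outcome $F_0$ has at most $N/D$ non-isolated vertices and at most $N/D$ bad vectors. Delete its isolated vertices and take $N$ disjoint copies, indexed by $z\in\mathbb F_2^d$. In copy $z$, label each vertex of type $a$ by $a+z$.

An edge with labels $(x,y)$ must be a copy of the edge inserted for $\delta=x+y$, and exactly one $z$ gives that edge these labels. If $(x,y)$ is spoiled, then $x+y$ is bad. Both bounds follow. □

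## 4 A Recursive Two-Terminal Network

Fix integers $A\ge2$ and $\kappa\ge6400A^2$. Set $C=4A$, and take $D,d,N$ and a splitting $F$ from Proposition 1. Put
$$L=5d,\qquad W=2^{10L},\qquad X=2NLW^2,\qquad h=C-4,$$
$$m_j=3(10X)^j,\qquad \ell_j=(2L+L/C)^j.$$
We define networks $\Gamma_0,\dots,\Gamma_h$, each with one pair of poles $(s,t)$. The network $\Gamma_0$ is a single link of probability 1 and length 1. For $j\ge1$, the network $\Gamma_j$ has three parts.

- **Mixers.** A mixer has a *root* and layers $0,\dots,L$, each consisting of $W$ *junctions*. The root is joined to all of layer 0 by links of probability 1 and length 0. Every two junctions in consecutive layers are joined by a *strand*, which is a link of probability $128/W$ in series with a fresh copy of $\Gamma_{j-1}$. The junctions of layer $L$ are the *exits*, numbered $1,\dots,W$. There is one left mixer and one right mixer for each label, so there are $X$ strands in total.

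- **Poles.** The pole $s$ is joined to the root of every left mixer, and $t$ to the root of every right mixer, by links of probability $1/N$.

- **Core.** Let $R$ be the least power of 4 with $N^2WR\ge DXm_{j-1}$. For each $i\in\{1,\dots,W\}$, take $R$ copies of $F$. Their edges are the *cables of level $j$*, and have length $L\ell_{j-1}/C$. In a copy belonging to $i$, each left vertex labelled $x$ is joined to exit $i$ of the left mixer $x$ by a *core link* of probability $\sigma=(WR)^{-1/2}$. Right vertices are joined to right mixers in the same way.

Cables inside the copies of $\Gamma_{j-1}$ keep their levels.

The idea is as follows. The pole links select a random pair of labels, and a small set of cables usually lacks the direct connection for that pair. By the choice of $F$, short routes inside the core rarely help. The core links are so unlikely that brief returns to a mixer rarely help either. A long route through a hub remains possible, at an additional cost. The mixers make these costs add up over the levels, because it is not enough to keep the cables of a few favoured strands.

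A simple $s$–$t$ path that enters a strand must traverse it. The path begins at the root of a left mixer and cannot leave that mixer before layer $L$. Its first $L$ strands, called its *head*, therefore form a path in that mixer starting from layer 0. Symmetrically, its last $L$ strands form its *tail* in a right mixer.

**Proposition 2** *For $0\le j\le h$:*

*(a) $\Gamma_j$ has order $m_j$, and has at least $Dm_j/10^j$ cables of each level $1,\dots,j$.*

*(b) Every $s$–$t$ path has length at least $\ell_j$.*

*(c) With probability at least $1/8$, $\mathrm{dist}(s,t)=\ell_j$.*

**Proof.** We use induction. The case $j=0$ is immediate.

(a) The strands contribute at most $X(m_{j-1}+1)$ vertices and links. The rest of the mixers and the poles contribute at most $X$. Since $N^2W<X$, the choice of $R$ gives $N^2WR<4DXm_{j-1}$. So the core contributes at most $2WRN^2/D<8Xm_{j-1}$. The total is at most $10Xm_{j-1}=m_j$. Also $N$, $W$, $WR$ and $\ell_j$ are at most $m_j$, which gives the conditions on probabilities and lengths.

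There are $N^2WR\ge Dm_j/10$ cables of level $j$. Each lower level has at least $X\cdot Dm_{j-1}/10^{j-1}=Dm_j/10^j$ cables.

(b) The head and the tail have total length at least $2L\ell_{j-1}$. The path also needs a cable of level $j$ to pass from left to right.

(c) Call a strand *good* if its link is present and its copy of $\Gamma_{j-1}$ has pole distance $\ell_{j-1}$. Strands are good independently, each with probability at least $16/W$.

We claim that any given exit is joined to layer 0 by $L$ good strands with probability at least $7/8$. Explore backwards from the exit, keeping exactly $r$ reached junctions in layer $L+1-r$. Since $16L\le W$, each junction of the next layer has a good strand to them with probability at least $8r/W$, independently. By the Chernoff bound, fewer than $2r$ junctions are reached with probability at most $e^{-9r/4}$. Otherwise we keep $r+1$ of them and continue. The claim follows from $\sum_{r\ge1}e^{-9r/4}<1/8$.

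With probability at least $(1-1/e)^2$, both poles have a present link, say to the mixers $x$ and $y$. Each of the $WR$ copies of $F$ has one cable with labels $(x,y)$. Both of its core links are present with probability $1/(WR)$, so this happens in some copy with probability at least $1-1/e$. Apply the claim to the two exits concerned. We obtain a path of length $\ell_j$ with probability at least $(1-1/e)^3(7/8)^2>1/8$. □

## 5 The Lower Bound for Steiner Trees

This section proves the main result.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le\alpha\le c(\log n)^{1/4}$. There is a family of standard instances with $n$ vertices and two terminals on which every scheme of ratio at most $\alpha$ uses at least $n^{1+c/\alpha^2}$ bits. On some instance of the family, every reserve network of ratio at most $\alpha$ has at least $n^{1+c/\alpha^2}$ edges.*

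The proof takes three lemmas. Put
$$\rho_j=1+j/4,\qquad\theta=2^{-80C},\qquad K=4L/\theta,$$
so that $\rho_h=A$. For a set $H$ of cables of $\Gamma_j$, let $f_i(H)$ be the fraction of the cables of level $i$ that belong to $H$, and let $f(H)=\sum_{i=1}^jf_i(H)$.

Fix $j\ge1$ and $H$. A strand $e$ is *open* if its link is present. It is *fast* if the poles of its copy of $\Gamma_{j-1}$ satisfy $\mathrm{dist}_H<\rho_{j-1}\ell_{j-1}$ within that copy. Let $\gamma_e$ be the probability that $e$ is fast. These events, over all strands, are mutually independent.

A mixer is *light* if the sum of $\gamma_e$ over its strands is at most $\theta W^2$, and *heavy* otherwise. A *fast start* is a simple path of $L$ open strands, beginning in layer 0, of which at least $L/(2C)$ are fast. Note that $L/(2C)$ is an integer. The next lemma uses the matrix-product estimate familiar from walks on expanders [1].

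**Lemma 2** *A light mixer has a fast start with probability at most $1/D$.*

**Proof.** There are at most $2^L$ ways to choose the sequence of layers, and at most $2^L$ ways to choose $L/(2C)$ positions required to be fast. Fix both choices. By independence, the expected number of corresponding simple paths is at most
$$128^L\,\mathbf 1^{\mathsf T}M_1\cdots M_L\mathbf 1,$$
where each $M_i$ is a $W\times W$ matrix indexed by two consecutive layers. Its entries are $\gamma_e/W$ at a required position, and $1/W$ at any other position.

Matrices of the second kind have operator norm 1. For the first kind, the Frobenius norm gives
$$\|M_i\|\le\frac1W\Big(\sum_e\gamma_e^2\Big)^{1/2}\le\sqrt\theta.$$
As $\|\mathbf 1\|^2=W$, the expected number of fast starts is at most
$$4^L\cdot128^L\cdot W\cdot\theta^{L/(4C)}=2^{19L-20L}\le1/D.\qquad\square$$

A *crossing* enters a copy of $F$ through a core link, follows cables, and leaves through another core link. An *excursion* is a path of fewer than $L$ strands, possibly none, between exits of one mixer. A *detour* is a simple path made of at least two crossings, with an excursion between each two consecutive ones.

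**Lemma 3** *With probability at least $1-1/D$, no detour has all its core links present and all its strands open.*

**Proof.** Cables are not random, so we describe a crossing only by its copy of $F$ and its first and last vertices there. Each copy offers at most $N^4$ choices. The two core links are present with probability $\sigma^2$. All links of a simple path are distinct, so the probabilities multiply in the following union bound.

The first crossing contributes a factor of at most $WR\cdot N^4\sigma^2=N^4$. A junction meets at most $2W$ strands, so an excursion from a given exit contributes at most
$$\sum_{r<L}(2W)^r(128/W)^r\le256^L.$$
Every later crossing starts at a given exit, which is attached to at most $R$ copies of $F$. It contributes at most $RN^4\sigma^2=N^4/W$.

Since $256^LN^4/W=N^{-6}$, the total is at most $N^4\sum_{u\ge1}N^{-6u}\le2/N^2\le1/D$. □

**Lemma 4** *For $0\le j\le h$ and every set $H$ of cables of $\Gamma_j$,*
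$$\Pr\big[\mathrm{dist}_H(s,t)<\rho_j\ell_j\big]\le K^j\big(f(H)+1/D\big).$$

**Proof.** For $j=0$ the probability is zero. Let $j\ge1$, and let $\bar\gamma$ be the average of $\gamma_e$ over the $X$ strands. All strands contain the same number of cables of each level. Averaging the induction hypothesis therefore gives
$$\bar\gamma\le K^{j-1}\big(f(H)+1/D\big).\tag{4}$$
Consider five events.

1. *A pole has a present link to a heavy mixer.* There are at most $X\bar\gamma/(\theta W^2)$ heavy mixers, so the probability is at most $2L\bar\gamma/\theta=K\bar\gamma/2$.
2. *A pole has a present link to a light mixer with a fast start.* By Lemma 2, the probability is at most $2/D$.
3. *The poles have present links to mixers $x$ and $y$ with $(x,y)$ spoiled.* By Proposition 1, the probability is at most $1/D$.
4. *For some cable of level $j$ in $H$, both core links and the pole links of both its labels are present.* The probability is at most $f_j(H)\,N^2WR\cdot\sigma^2/N^2=f_j(H)$.
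5. *Some detour has all its core links present and all its strands open.* By Lemma 3, the probability is at most $1/D$.

By (4), these probabilities sum to at most $(K^j/2+4)(f(H)+1/D)\le K^j(f(H)+1/D)$.

Suppose that none of the events occurs. Take a simple $s$–$t$ path made of present links and cables of $H$. Since events 1 and 2 fail, its head and its tail each have length at least $(1-\frac1{2C})L\rho_{j-1}\ell_{j-1}$.

We claim that the part between the head and the tail has length at least $L\ell_{j-1}$. Otherwise it has fewer than $C$ cables of level $j$ and, by Proposition 2(b), fewer than $L$ strands. Consider its subpath from the first core link to the last. This subpath cannot reach a root, so it consists of crossings separated by excursions. Since event 5 fails, it is a single crossing. That crossing runs from a left vertex to a right vertex, and their labels are those selected by the two pole links of the path. If it has one cable, event 4 occurs. If it has at least three, event 3 occurs. This contradiction proves the claim.

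The length of the path is therefore at least
$$\Big(2\rho_{j-1}-\frac{\rho_{j-1}}C+1\Big)L\ell_{j-1}\ \ge\ \Big(\rho_{j-1}+\frac14\Big)\Big(2+\frac1C\Big)L\ell_{j-1}=\rho_j\ell_j.$$
The inequality is equivalent to $2\rho_{j-1}+\frac14\le C/2$, which holds because $\rho_j\le A=C/4$. □

**Proof of Theorem 1.** Connect $8A$ copies of $\Gamma_h$ in parallel by identifying their poles. The resulting network has order $m=8Am_h$. We show that it is $(A,B)$-hard with $B=\sqrt D\,m$ and $\ell=\ell_h$.

By Proposition 2(c), the distance between the poles exceeds $\ell$ with probability at most $(7/8)^{8A}\le1/A$. This gives (H1).

Let $|H|\le B$. A simple path between the poles stays in one copy. Summing Lemma 4 over the copies and using Proposition 2(a), we get
$$\Pr[\mathrm{dist}_H(s,t)<A\ell]\le K^h\Big(\frac{10^h|H|}{Dm_h}+\frac{8A}D\Big)\le\frac{16A(10K)^h}{\sqrt D}.\tag{5}$$
Here $10K=60000\,C\kappa\,2^{80C}$ and $\kappa\ge400C^2$. Hence
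$$\log\big(32A(10K)^h\big)\le90C^2+C\log\kappa\le\kappa/2.$$
So (5) is at most $1/2$, which gives (H2).

It remains to choose the parameters. Given $\alpha$ and $n$, put $A=\lceil321\alpha\rceil$. The formula $m=24A(10X)^{4A-4}$ shows that $\log m=\Theta(A^2\kappa)$, and that increasing $\kappa$ by 1 multiplies $m$ by $2^{O(A^2)}$. Take the largest $\kappa$ with $9m\log m\le n$. Then
$$\kappa=\Theta\Big(\frac{\log n}{A^2}\Big),\qquad m\ge\frac n{2^{O(A^2)}\log n}.$$
If $\alpha\le c(\log n)^{1/4}$ and $c$ is small enough, then $\kappa/A^2$ exceeds any prescribed constant, and $\kappa=\Omega(\sqrt{\log n})$. Thus $\kappa\ge6400A^2$, as required, and $B=2^{\kappa/2}m\ge2^{\kappa/3}n$. For large $n$, both bounds of Lemma 1 are then at least $2^{\kappa/4}n=n^{1+\Omega(1/\alpha^2)}$. □

Applying the theorem with constant $\alpha$, and then with $\alpha=c(\log n)^{1/4}$, gives the following.

**Corollary 1** *On standard instances with two terminals, neither plans of $n^{1+o(1)}$ bits nor reserve networks of $n^{1+o(1)}$ edges can guarantee a constant ratio. At size $n(\log n)^{O(1)}$, the worst-case ratio is $\Omega((\log n)^{1/4})$.*

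## 6 Probabilistic Steiner Forests

With many terminal pairs, we can arrange that only a few random pairs need a costly connection. The two ends of such a connection are then correlated, and no recursion is needed.

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le\alpha\le c\log n/\log\log n$. There is a family of standard Steiner Forest instances on $n$ vertices on which every scheme of ratio at most $\alpha$ uses at least $n^{1+c/\alpha}$ bits. On some instance of the family, every reserve network of ratio at most $\alpha$ has at least $n^{1+c/\alpha}$ edges.*

**Proof.** We choose new parameters. Let $A=\lceil321\alpha\rceil$, and let $D$ be the largest power of 2 not exceeding $n^{1/(136A)}$. For small $c$ we have $A\le\log n$ and $D\ge\log^8n$. Put $q=1/(4D)$ and $k=A/q^3$.

Erdős and Sachs [11] proved that, for $r,g\ge3$, there is an $r$-regular graph of girth at least $g$ on at most $4r^g$ vertices. Take the bipartite double cover of such a graph, with $r=3k$ and $g=16A+1$. Take disjoint copies of this cover, with $N$ vertices on each side in total, and put $m=600AD^2N$. One copy gives $m\le D^{68A}\le\sqrt n$. We can therefore choose the number of copies so that $9m\log m\le n$ and $m=\Omega(n/\log n)$.

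Split every right vertex into vertices of degree $D$, called *gates*. The left vertices represent the pairs of poles. The resulting incidence graph $I$ has girth greater than $16A$ and has $192AD^2N$ gates.

The network is defined as follows.

- Each gate $p$ becomes a link $p^-p^+$ of probability $q$.
- The $3k$ gates adjacent to pair $i$ are divided into $k$ triples. Each triple $(p_1,p_2,p_3)$ forms a *track*, with four cables of length 1: $s_ip_1^-$, $p_1^+p_2^-$, $p_2^+p_3^-$ and $p_3^+t_i$.
- The poles $s_i,t_i$ are joined by a *backup* of $\lceil\log N\rceil$ parallel links of probability $1/2$. All of them fail with probability $\eta\in(\frac1{2N},\frac1N]$.

This network has order $m$. We show that it is $(A,B)$-hard with $\ell=4$ and $B=8D^3N$.

A pair has distance 0 unless its backup fails. Independently, with probability at least $1-e^{-A}$, one of its tracks has all three links present. The sum in (H1) is thus at most $N\eta(4+4Ae^{-A})\le8$.

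For (H2), condition on the event that pair $i$ is the only one whose backup fails. Consider an $s_i$–$t_i$ path of length less than $4A$. Its first cable belongs to pair $i$. Consecutive cables belong to the same pair, or to pairs that share a gate. So the path uses only pairs and gates within distance $8A-3$ of $i$ in $I$. These induce a tree, which we root at $i$.

Call a gate $p$ of this tree *passable* if $p^-$ and $p^+$ are connected in the subnetwork formed by $p$ and its descendants, with all cables allowed. This subnetwork meets the rest of the tree's network only at $p^-$ and $p^+$.

We claim that a gate is passable with probability at most $2q$. If the link of $p$ is absent, a connection must pass through one of its at most $D$ child pairs. It must follow the rest of the track of that pair that contains $p$, so both other gates of that track must be passable. These two events are independent. Induction from the leaves gives the bound $q+D(2q)^2=2q$.

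In the same way, $\mathrm{dist}_H(s_i,t_i)<4A$ requires a track of pair $i$ with all four cables in $H$ and three passable gates. If $H_i$ is the set of cables of pair $i$ in $H$, this has conditional probability at most $(2q)^3|H_i|/4$.

The $N$ conditioning events are disjoint, and each has probability $\eta(1-\eta)^{N-1}\ge1/(6N)$. For $|H|\le B$, some pair therefore has $\mathrm{dist}_H\ge4A$ with probability at least
$$\frac1{6N}\sum_i\big(1-2q^3|H_i|\big)\ge\frac16\cdot\frac34=\frac18.$$

Finally, $B=Dm/(75A)=\Omega(nD/\log^2n)$. For large $n$, both bounds of Lemma 1 are at least $n\sqrt D=n^{1+\Omega(1/\alpha)}$. □

## 7 Tightness of the Bounds

The upper bound $n^{1+O(1/\alpha)}$ for fixed $\alpha$ is due to Vondrák [16]. For comparison with our theorems, we include a version whose constant does not depend on $\alpha$. We claim no novelty for the method, which combines the greedy spanner [3] with the sampling arguments of [12, 16] and [8].

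**Proposition 3** *For every integer $k\ge1$, every standard Steiner Tree or Steiner Forest instance has a reserve network with $O(n^{1+1/k}\log n)$ edges and ratio at most $2k$.*

**Proof.** Start with $Q$ empty and scan the edges by nondecreasing weight. For $e=uv$, say that a vertex set $U$ *needs* $e$ if the current $Q$ has no $u$–$v$ path of at most $2k-1$ edges with all inner vertices in $U$. Insert $e$ if a uniformly random $U\subseteq V$ needs it with probability at least $n^{-6}$.

Let $r=\lceil6\log n\rceil$ and define $q$ by $(1-q)^r=1/2$, so that $q\ge1/(2r)$. A uniformly random set is the union of $r$ independent sets of density $q$. If the union needs $e$, so does each of these sets. Hence a random set $U_q$ of density $q$ needs any given inserted edge with probability at least $n^{-6/r}\ge1/2$.

Consider the inserted edges that are needed by $U_q$ and have both ends in $U_q$. They contain no cycle of at most $2k$ edges, since the last inserted edge of such a cycle would not be needed. By the Moore bound, there are at most $2n^{1/k}|U_q|$ of them. Whether an edge is needed is independent of whether its ends are in $U_q$. Taking expectations gives $|Q|q^2/2\le2qn^{1+1/k}$, so $|Q|\le8rn^{1+1/k}$.

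Add to $Q$ any spanning tree on the terminals. Except with probability $n^{-4}$, the set $V'$ needs no rejected edge. Every edge of $G[V']$ can then be replaced by a path in $Q[V']$ that is at most $2k-1$ times heavier. In the exceptional case we use the added tree, of weight at most $n^4$. The expected cost is at most $(2k-1)E^*_\pi(G)+1\le2kE^*_\pi(G)$. □

Together with Theorems 1 and 2, this yields the following.

**Corollary 2** *Measure size in bits of a plan or in edges of a reserve network. On standard instances, the worst-case size needed for ratio $\alpha\ge2$ is:*

- *$n^{1+\Theta(1/\alpha)}$ for Steiner Forest, if $\alpha\le c\log n/\log\log n$;*
- *between $n^{1+\Omega(1/\alpha^2)}$ and $n^{1+O(1/\alpha)}$ for Steiner Tree, if $\alpha\le c(\log n)^{1/4}$.*

## 8 Conclusions

On metric graphs, one anticipatory tree holds enough information for a constant-factor response to vertex failures. We have shown that with general weights every constant factor requires polynomially more than linear information, if the response is computed from the plan and the surviving vertices alone. Two terminals and fair coin flips already force this. For Steiner forests we have determined the trade-off up to the constant in the exponent.

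Two questions remain open. The first is the gap between $1/\alpha^2$ and $1/\alpha$ for trees. Our construction loses one factor of $\alpha$ in the number of levels and another in the length of the labels at each level. The second concerns strategies that may read selected weights in the second stage. Our bounds do not exclude that such a strategy achieves a constant ratio in time near-linear in $n$.
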